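\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\BAUC}{\mathrm{BAUC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Local Search Matches the Best Subset for AUC with\\ $\Theta(\log s)$ Spare Features under Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse AUC maximization is nonconvex, and the usual algorithms for it make only local moves. We determine how far local moves can be trusted when the features are independent given the class, with otherwise arbitrary distributions, and a subset is valued by the AUC of its best scoring function. Take any matroid constraint of rank $s$, such as plain, group or exclusive sparsity, and allow $O(\log s)$ spare features in total. Then every subset that no single swap improves has AUC at least that of the best feasible subset, with no error term. The order $\log s$ is optimal, even for plain sparsity. For finite alphabets, this gives a fully polynomial algorithm that comes within a factor $1+\eps$ of the optimal ranking risk using $O(\log s)$ spare features. Unless $\mathrm P=\mathrm{NP}$, there is no such algorithm without spare features, and none for classification error even with $s^{0.99}$ of them. We also treat positive-unlabeled data over finite alphabets, with an unknown class prior at most $1/2$ and a known fraction $\eta$ of adversarial points inserted among the positives. In polynomial time, from $\mathrm{poly}(s/\eps)\log p$ samples of $p$ features over a fixed alphabet, we select $s+O(\log s)$ features and match the best feasible AUC up to $O(\eps+\sqrt{\eta\log(1/\eta)})$.
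\end{abstract}

\section{Introduction}

In positive-unlabeled (PU) classification, a few labeled positives and a large unlabeled pool are all that the learner sees. Ren et al.~\cite{ren} observed that the AUC suits this setting: treating the pool as negative changes the AUC only by an increasing affine map. They maximize this ``blind'' AUC while discarding outliers and imposing plain, group or exclusive sparsity. Their generalization bound controls the sampling error of whichever sparse scorer is found. It does not say whether a good feature set can be found. Three obstacles stand in the way.
\begin{itemize}
\item Features cannot be judged one at a time. Even when they are independent given the class, the best two need not form the best pair \cite{elashoff,toussaint,cover}.
\item Generic guarantees are weak. Under conditional independence the optimal AUC is submodular \cite{chen}. But a local optimum of a submodular function can lose almost half of the value, and the greedy guarantee requires $s\log(1/\eps)$ features to come within $\eps$ of the best $s$ \cite{nwf}.
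\item The objective is not observed. Negative examples are missing, and outliers can both hide useful features and promote useless ones.
\end{itemize}

We show that, for class-conditionally independent features, the AUC is far better behaved than submodularity suggests. The whole difference between local and global optimality is worth only logarithmically many features. Under this assumption, our contributions are the following.
\begin{itemize}
\item For every matroid of rank $s$, every swap-local optimum with $C\log(2s)$ spare features is at least as good as the best feasible subset (Theorem~\ref{thm:main}). The constant $C$ is absolute. No condition number, signal strength or accuracy parameter enters, and the statement remains informative when $1-\AUC$ is exponentially small.
\item The order $\log s$ is necessary (Theorem~\ref{thm:lower}). Under plain sparsity with no spare features, the largest possible AUC loss of a local optimum is $\Theta((\log s)/s)$.
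\item The phenomenon fails for classification error. For that objective, $s^{0.99}$ spare features do not remove NP-hardness at inverse-polynomial accuracy (Theorem~\ref{thm:hard}). This is a computational reason to select features by AUC.
\item For finite alphabets and an unknown prior at most $1/2$, outlier removal and feature selection from PU data can be done in polynomial time. The guarantee is for the true AUC, against all scoring functions on feasible subsets (Theorem~\ref{thm:pu}).
\end{itemize}

\section{Related Works}

{\noindent\bf Selecting Independent Features}
The failure of individual ranking goes back to \cite{elashoff,toussaint,cover}. With arbitrary dependence, essentially any monotone ordering of the subsets can occur \cite{cvc}, so some assumption is needed. Under conditional independence, Krause and Guestrin \cite{kg} showed that information gain is submodular. The closest work to ours is that of Chen, Esfandiari, Fu, Mirrokni and Yu \cite{chen}. They proved that the optimal AUC is submodular and deduced a $(1-1/e)$-approximation for $2\AUC-1$. For the same problem we obtain the ratio $1-O((\log s)/s)$. Our starting point is the integral formula for the optimal AUC of Barrett, Abbey and Clarkson \cite{bac}.

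\medskip
{\noindent\bf Local Search and Relaxed Sparsity}
For general monotone submodular functions, $1-1/e$ is achievable under matroid constraints \cite{ccpv,fw} and is optimal already for coverage functions \cite{feige}. Analyses of hard thresholding and swap methods for general convex losses multiply the sparsity by a function of a restricted condition number \cite{jtk,as}. Closer in spirit is optimal design, where exchange algorithms are nearly optimal once the budget far exceeds the dimension \cite{madan}. Our objective has no finite dimension, and the proof shows that $\log s$ plays that role. The proof adapts two classical devices from the theory of concentration functions: positive definiteness and accompanying compound Poisson laws \cite{petrov}.

\medskip
{\noindent\bf PU Data and Outliers}
The affine relation between the clean and the corrupted AUC appears in \cite{menon,ren}. Our outlier step uses the principle that bounded variance certifies a mean. It was developed for product distributions in \cite{dkklms} and for sparse means in \cite{bdls}. We use a pairwise version, which stays convex although the variances are unknown.

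\section{Best-Subset AUC Formulation}

Throughout, $C$ and $c$ are positive absolute constants, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\subsection{The AUC of a Feature Subset}

There are $p$ features, with values in arbitrary measurable spaces. Positives have law $P=\bigotimes_iP_i$ and negatives have law $Q=\bigotimes_iQ_i$. For independent $X_+\sim P$ and $X_-\sim Q$, let
\[
\AUC(f)=\Pr(f(X_+)>f(X_-))+\tfrac12\Pr(f(X_+)=f(X_-)).
\]
Replacing $Q$ by the unlabeled law $\mathcal D=\pi P+(1-\pi)Q$ defines $\BAUC(f)$. As in \cite[Theorem 1]{ren},
\begin{equation}\label{eq:blind}
\BAUC(f)=(1-\pi)\AUC(f)+\pi/2 .
\end{equation}
The \emph{ranking risk} $R(S)$ of $S\subseteq[p]$ is the minimum of $1-\AUC(f)$ over all measurable $f$ that depend only on the features in $S$. Put $\ell_i=\log(dP_i/dQ_i)$ and
\[
m_i(t)=\Big|\int e^{\mathrm it\ell_i}\sqrt{dP_i\,dQ_i}\Big|^2\in[0,1],\qquad
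m_S=\prod_{i\in S}m_i,\qquad \mu(dt)=\frac{2\,dt}{\boldsymbol\pi(1+4t^2)},
\]
where $\boldsymbol\pi=3.14\ldots$. We call $m_i$ the \emph{profile} of feature $i$. The following formula is due to \cite{bac}.

\begin{theorem}\label{thm:formula}
The scorer $\sum_{i\in S}\ell_i$ attains $R(S)$, and $R(S)=\frac12\int m_S\,d\mu$.
\end{theorem}
\begin{proof}
Let $a$ and $a'$ be densities of $P_S\otimes Q_S$ and $Q_S\otimes P_S$. Symmetrizing in the two samples gives $1-\AUC(f)\ge\frac12\int\min(a,a')$, with equality for the log-likelihood ratio. Now use $\min(a,a')=\sqrt{aa'}\,e^{-|\log(a/a')|/2}$ and $e^{-|u|/2}=\int e^{\mathrm itu}\mu(dt)$.
\end{proof}

In particular $1-2R(S)=\int(1-m_S)\,d\mu$ is monotone and submodular, as proved in \cite{chen}.

Let $b_i=-\log m_i(0)$. If $b_i=\infty$, then $m_i\equiv0$. Otherwise
\[
m_i=e^{-b_i}\phi_i,\qquad \phi_i(t)=\E\cos(tU_i)\ge0,
\]
where $U_i$ is the difference of two independent copies of $\ell_i$ under the normalized measure $\sqrt{dP_i\,dQ_i}$. The variable $U_i$ is symmetric and $\E\cosh(U_i/2)=\E e^{U_i/2}\le e^{b_i}$. Hence $\phi_i$ is real analytic and positive almost everywhere, and
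\begin{equation}\label{eq:mom}
\E|U_i|\le2(1+b_i),\qquad \E U_i^2\le16b_i\quad\text{if }b_i\le1 .
\end{equation}
We write $d_i=1-\phi_i$, $\phi_J=\prod_{i\in J}\phi_i$, $D_J=\sum_{i\in J}d_i$ and $b_J=\sum_{i\in J}b_i$.

\subsection{Sparsity Constraints and Spare Features}

The \emph{feasible} sets are the independent sets of a matroid of rank $s\ge1$ on $[p]$. This covers the three kinds of sparsity in \cite{ren}. Plain sparsity is the uniform matroid, and exclusive sparsity is a partition matroid. For group sparsity, each group is treated as one feature, so dependence inside a group is unrestricted.

A \emph{$K$-extension} is a set of $s+K$ features that contains a base. We assume $p\ge s+K$, since otherwise all features can be kept. A \emph{swap} replaces a $K$-extension $S$ by another $K$-extension $S-i+j$. We call $S$ \emph{$\zeta$-stable} if $R(S-i+j)\ge e^{-\zeta}R(S)$ for every swap. A \emph{local optimum} is a $0$-stable set.

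\subsection{Optimization}\label{sec:opt}

{\noindent\bf Known distributions}
Suppose that $P_i,Q_i$ are rational probability vectors and the matroid has an independence oracle. Then $b_S$ is infinite or polynomially bounded in the input size. In the latter case $\phi_S$ is $2(1+b_S)$-Lipschitz, by \eqref{eq:mom} applied to $S$ as one feature. Thus $\int\phi_S\,d\mu\gtrsim1/(1+b_S)$, and a truncated Riemann sum gives $R(S)$ within a factor $e^{\pm\zeta/8}$ in time polynomial in the input size and $1/\zeta$.

Start from any $K$-extension, and accept any swap that multiplies the estimated risk by less than $e^{-\zeta/2}$. Each accepted swap multiplies the true risk by at most $e^{-\zeta/4}$. So the search ends at a $\zeta$-stable set after polynomially many steps.

\medskip
{\noindent\bf PU data with outliers}
Now let every feature take $q$ values. A \emph{cell} is a pair (feature, value), and samples $x_a\in\{0,1\}^{pq}$ are encoded by the cells that they occupy. We identify a product law with its vector of cell probabilities. The labeled set has $(1+\eta)n_+$ points, of which $n_+$ are genuine. Let $\hat{\mathcal D}$ be the mean of the $n$ unlabeled samples. Put
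\[
N=s+K,\qquad \xi=\eps^4/(qN)^2,\qquad \Delta=\eta+\eps^4 .
\]
For each $\pi'$ in a grid of $[0,1/2]$ with spacing $\xi/8$, do the following.
\begin{enumerate}
\item \emph{Outlier detection.} Find weights $\omega_a\in[0,1]$ and $z_{ab}\in[0,\omega_a]$ on the labeled points, a symmetric matrix $E$ with entries in $[-\xi,\xi]$, and a product law $\hat Q$. With $\hat P=n_+^{-1}\sum_a\omega_ax_a$, they must satisfy
\begin{gather}
\sum_a\omega_a=n_+,\qquad \sum_bz_{ab}=n_+\omega_a,\qquad \|\pi'\hat P+(1-\pi')\hat Q-\hat{\mathcal D}\|_\infty\le\xi,\label{eq:sdp1}\\
\frac1{2n_+^2}\sum_{a,b}z_{ab}(x_a-x_b)(x_a-x_b)^\top\preceq\operatorname{diag}(\hat P)+E.\label{eq:sdp2}
\end{gather}
This is a semidefinite program. If it is feasible with $\xi/2$ in place of $\xi$, the ellipsoid method finds a solution in polynomial time. Skip $\pi'$ if none is found.
\item \emph{Feature selection.} Find an $(\eps/N)$-stable $K$-extension for the model $(\hat P,\hat Q)$.
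\item \emph{Scoring.} Let $\hat h_J=\sum_e(\hat P_e^{1/2}-\hat Q_e^{1/2})^2$, summed over the cells of the features in $J$. Delete selected features one at a time until the remaining set $J$ has $\hat h_J\le\log(1/\Delta)+2$. Record the log-likelihood ratio of $(\hat P,\hat Q)$ on $J$. Infinite terms are replaced by sufficiently large finite ones, and undefined terms by $0$.
\end{enumerate}
Finally, output the recorded scorer with the largest empirical $\BAUC$.

\section{Theoretical Guarantee}

\subsection{Local Optima Match the Best Subset}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for all class-conditionally independent features and every matroid of rank $s$. If $K\ge C_0\log(2s)$ and $S$ is a $\zeta$-stable $K$-extension, then
\[
R(O)\ge\big(1-(s+K)\zeta\big)R(S)\qquad\text{for every feasible }O .
\]
In particular, every local optimum $S$ satisfies $R(S)\le R(O)$ for every feasible $O$.
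\end{theorem}

Stability compares $S$ with $O$ to first order. If $\theta$ is the largest first-order value of a feature of $O\setminus S$, each spare feature adds a margin of $\theta$ to this comparison. We show that the higher-order terms cost $O(\theta)$ per dyadic scale of the variables $U_i$, and that only $O(\log s)$ scales matter.

Let $\PD$ be the class of nonnegative characteristic functions. It is closed under products and convex combinations. It contains $\exp(-\int(1-\cos tu)\,\Pi(du))$ for every finite measure $\Pi$. For $T>0$ put
\[
\|f\|_T=\int_{-T}^Tf(t)\,dt,\qquad \kappa_T(t)=\min\{1,(1+t^2)/T^2\}.
\]
Note that $\kappa_T=1$ outside $[-T,T]$, and $\kappa_T\equiv1$ if $T\le1$.

\begin{lemma}\label{lem:pd}
Let $g\in\PD$ and $T>0$.
\begin{enumerate}
\item[(a)] The integral of $g$ over any interval of length $T$ is at most $2\|g\|_T$. Hence $\|g\|_{T'}\lesssim(T'/T)\|g\|_T$ for $T'\ge T$.
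\item[(b)] $\int g\kappa_T\,d\mu\lesssim\|g\|_T/(T(1+T))$.
\item[(c)] Let $D(t)=\int(1-\cos tu)\,\Pi(du)$ for a finite measure $\Pi$ on $[-1/T,1/T]$. Suppose that $0\le f\le ge^{-D}$ on $\R$ and $f\ge ge^{-2D}$ on $[-T,T]$. Then $\int fD\kappa_T\,d\mu\lesssim\|f\|_T/(T(1+T))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $k(t)=(1-|t|/T)_+$ has Fourier transform $\hat k\ge0$. If $g(t)=\E\cos(tU)$, then
\[
\int g(t)k(t-x)\,dt=\E[\cos(xU)\hat k(U)]\le\E\hat k(U)\le\|g\|_T .
\]
It remains to note that $k\ge1/2$ on $[-T/2,T/2]$.

(b) For $T\ge1$ and integers $j\ge0$, the measure $\kappa_T\,d\mu$ has density $\lesssim(j+1)^{-2}T^{-2}$ on $jT\le|t|\le(j+1)T$. Apply (a) and sum. For $T<1$ this gives $\int g\,d\mu\lesssim\|g\|_1\lesssim\|g\|_T/T$.

(c) Since $D\le e^{D/2}$, we have $fD\le ge^{-D/2}\in\PD$. By (b), it suffices to prove $\|ge^{-D/2}\|_T\lesssim\|f\|_T$. Let $\sigma^2=\int u^2\,\Pi(du)$ and $a=\min(T,1/\sigma)$. On $[-T,T]$ we have $\sigma^2t^2/3\le D\le\sigma^2t^2/2$. Cutting $[-T,T]$ into intervals of length $a$ and using (a) gives
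\[
\|ge^{-D/2}\|_T\le\int_{-T}^Tg(t)e^{-\sigma^2t^2/6}dt\lesssim\|g\|_a\le e\|f\|_a\le e\|f\|_T.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:remove}
Let $I\subseteq S$, $|S|=N\ge2$ and $b_S<\infty$. Suppose that $d_i(t)\le|t|/(2T)$ on $[-T,T]$ for all $i\in I$. Then
\[
\sum_{i\in I}\int\phi_{S-i}\,d_i\,\kappa_T\,d\mu\lesssim\log(2N)\,\frac{\|\phi_S\|_T}{T(1+T)} .
\]
\end{lemma}
\begin{proof}
Let $\tau=1/(4\log(2N))$ and $g=\phi_{S\setminus I}\prod_{i\in I}(\phi_i+\tau d_i)$. Then $g\in\PD$, because $\phi_i+\tau d_i=(1-\tau)\phi_i+\tau$. Expanding the product gives $g\ge\tau\sum_{i\in I}\phi_{S-i}d_i$.

On $[-T,T]$ we have $\phi_i\ge1/2$ for $i\in I$, so $\phi_i+\tau d_i\le\phi_ie^{2\tau d_i}\le\phi_i^{1-2\tau}$. Thus $g\le\phi_S^{1-2\tau}\phi_{S\setminus I}^{2\tau}$ there. Also $\phi_I\ge1/2$ on $[-T/N,T/N]$, so Lemma~\ref{lem:pd}(a) gives
\[
\|\phi_{S\setminus I}\|_T\lesssim N\|\phi_{S\setminus I}\|_{T/N}\le2N\|\phi_S\|_T .
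\]
By H\"older's inequality, $\|g\|_T\le(CN)^{2\tau}\|\phi_S\|_T\lesssim\|\phi_S\|_T$. Apply Lemma~\ref{lem:pd}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $N=s+K$ and $\Lambda=\log(2N)$. Since $\Lambda\le\log(2s)+\log(1+K)$, a large $C_0$ makes $K/\Lambda$ exceed any prescribed constant. We may assume that $O$ is a base, $O\not\subseteq S$, $R(S)>0$ and $N\zeta<1$. Let
\[
A=S\setminus O,\quad B=O\setminus S,\quad \Phi=\phi_S,\quad Z=\int\Phi\,d\mu,\quad d\nu=\Phi\,d\mu/Z,\quad \rho=R(O)/R(S).
\]
By Lemma~\ref{lem:pd}(b), $Z\asymp\|\Phi\|_1$.

\medskip\noindent\emph{Step 1: exchange inequalities.}
Choose a base $S_0$ with $S\cap O\subseteq S_0\subseteq S$. By Brualdi's theorem \cite{brualdi}, there is a bijection $\sigma:S_0\setminus O\to B$ such that each $S_0-i+\sigma(i)$ is a base. So $i$ can be swapped for $\sigma(i)$. Each of the $K$ features in $S\setminus S_0$ can be swapped for any $j\in B$. In particular $b_j<\infty$, since otherwise a swap would have risk zero. Define
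\[
v_j=b_j+\E_\nu d_j\quad(j\in B),\qquad \theta=\max_{j\in B}v_j,\qquad l_i=\frac1Z\int\phi_{S-i}d_i\,d\mu\quad(i\in A).
\]
If $\theta=0$, then $m_B\equiv1$ and $\rho\ge1$. So assume $\theta>0$.

Since $\phi_{S-i}\phi_j\le\Phi+\phi_{S-i}d_i-\Phi d_j$, each of these swaps satisfies
\[
e^{-\zeta}\le\frac{R(S-i+j)}{R(S)}\le e^{b_i-b_j}(1+l_i-\E_\nu d_j)\le e^{b_i+l_i-v_j}.
\]
Put $y_i=v_{\sigma(i)}$ for $i\in S_0\setminus O$, and $y_i=\theta$ for $i\in S\setminus S_0$. Then
\begin{equation}\label{eq:exchange}
y_i\le\theta,\qquad b_i+l_i\ge y_i-\zeta,\qquad \sum_{i\in A}y_i=\sum_{j\in B}v_j+K\theta .
\end{equation}

\noindent\emph{Step 2: a crude bound, and large $\theta$.}
Let $\gamma=b_A-b_B$, so that $\rho=e^\gamma Z^{-1}\int\phi_O\,d\mu$. By \eqref{eq:mom}, a feature with $b_i\le\theta$ has $d_i(t)\le2(1+\theta)|t|$. Hence $\phi_O\ge\Phi\phi_B\ge\Phi/2$ for $|t|\le1/(4N(1+\theta))$. Lemma~\ref{lem:pd}(a) now gives $\rho\gtrsim e^\gamma/(N(1+\theta))$. We are done if $\rho\ge1$, so we may assume
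\begin{equation}\label{eq:gamma}
\gamma\le\log(1+\theta)+C\Lambda .
\end{equation}

For $T\ge1$ define $w(T)=\|\Phi\|_T/(ZT^2)$. Then $w(1)\asymp1$. Let $\Gamma$ be a large absolute constant, which is determined in Steps 3--5.

Suppose that $\Gamma\theta>w(1)$, so that $\theta\gtrsim1$. Apply Lemma~\ref{lem:remove} to $\{i\in A:b_i<\theta\}$ with $T=1/(4(1+\theta))$. It shows that the $l_i$ of these features sum to $O(\Lambda\theta)$. Every other $i\in A$ has $b_i\ge y_i$. So \eqref{eq:exchange} gives $\gamma\ge K\theta-1-C\Lambda\theta$, which contradicts \eqref{eq:gamma} when $K/\Lambda$ is large.

Thus $\Gamma\theta\le w(1)$, and in particular $\theta\le1$. From here until $\Gamma$ is fixed, implied constants do not depend on $\Gamma$.

\medskip\noindent\emph{Step 3: a frequency cutoff.}
The function $w$ is continuous and tends to $0$. Choose $T\ge1$ with $w(T)=\Gamma\theta$, and let $L=[-T,T]$. Lemma~\ref{lem:pd}(a,b) gives
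\begin{equation}\label{eq:w}
w(T')\gtrsim\Gamma\theta\,T/T'\quad(1\le T'\le T),\qquad \nu(L^c)\lesssim\Gamma\theta .
\end{equation}
Write $\E_L[F]=\int_LF\,d\nu$, and put
\[
x_i=\E_Ld_i,\qquad I=\{i\in A:b_i+x_i<\theta\}.
\]
Every $i\in I\cup B$ has $b_i+x_i\le\theta$.

For $u\ne0$, let $T(u)$ be the point of $[1,T]$ nearest to $1/|u|$. Set $V(u)=u^2\|\Phi\|_{T(u)}/Z$ and $V(0)=0$. The ratio $V(u)/u^2$ is nonincreasing in $|u|$, and
\begin{equation}\label{eq:V}
\Gamma\theta\min(T|u|,T^2u^2)\lesssim V(u)\lesssim u^2+\E_L[1-\cos tu].
\end{equation}
The first inequality follows from \eqref{eq:w}. The second is clear for $|u|\ge1$. For $|u|<1$, use $1-\cos tu\ge t^2u^2/3$ on $|t|\le T(u)$, together with $(1+t^2)\,d\mu\asymp dt$.

By \eqref{eq:mom} and \eqref{eq:V}, every $i\in I\cup B$ satisfies $\E V(U_i)\lesssim\theta$, and so $\E\min(T|U_i|,T^2U_i^2)\lesssim1/\Gamma$. Since $1-\cos y\le\min(|y|,y^2)$, for large $\Gamma$ we obtain
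\begin{equation}\label{eq:light}
d_i(t)\le\frac{|t|}{2T}\ \text{ on }L,\qquad \Pr(|U_i|>N/T)\lesssim\frac1{\Gamma N}\qquad(i\in I\cup B).
\end{equation}

\noindent\emph{Step 4: the second-order terms.}
Let $T_k=2^{-k}T$ and $\bar T_k=\max(T_k,1)$ for $0\le k\le k_0=\lceil\log_2N\rceil$. Define
\[
d_{i,k}(t)=\E\big[(1-\cos tU_i)\mathbf 1\{|U_i|\le1/T_k\}\big],\qquad D_{J,k}=\sum_{i\in J}d_{i,k}.
\]
Let $i\in I\cup B$. By \eqref{eq:light}, $d_i^2\le d_{i,k_0}^2+Cd_i/(\Gamma N)$. By Cauchy--Schwarz,
\[
d_{i,k_0}^2\le\E V(U_i)\cdot\E\Big[\frac{(1-\cos tU_i)^2}{V(U_i)}\mathbf 1\{0<|U_i|\le1/T_{k_0}\}\Big].
\]
Let $t\in L$, and let $k$ be the least index with $0<|u|\le1/T_k$. Then $(1-\cos tu)/V(u)\lesssim\kappa_{T_k}(t)/V(1/T_k)$. For $k\ge1$ this holds because $V(u)\ge V(1/T_k)/4$. For $k=0$ it holds because $V(u)=T^2u^2V(1/T)$. So for $J\in\{I,B\}$, on $L$,
\begin{equation}\label{eq:point}
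\sum_{i\in J}d_i^2\lesssim\frac{D_J}{\Gamma N}+\theta\sum_{k=0}^{k_0}\frac{D_{J,k}\,\kappa_{T_k}}{V(1/T_k)} .
\end{equation}

We integrate \eqref{eq:point} against
\[
f_I=\Phi\qquad\text{or}\qquad f_B=\phi_{S\cap O}\,e^{-D_B},
\]
respectively. In both cases Lemma~\ref{lem:pd}(c) applies with $D=D_{J,k}$ and $T_k$ in place of $T$. For $J=B$, take $g=\phi_{S\cap O}e^{-(D_B-D_{B,k})}$. For $J=I$, take $g=\phi_{S\setminus I}\prod_{i\in I}\tilde\phi_i$ with $\tilde\phi_i=\phi_i+d_{i,k}$. This is the characteristic function of $U_i\mathbf 1\{|U_i|>1/T_k\}$, so $\tilde\phi_i\in\PD$. We have $\phi_i\le\tilde\phi_i(1-d_{i,k})$ everywhere, and $\tilde\phi_i\le\phi_i(1+2d_{i,k})$ on $L$ by \eqref{eq:light}. These give the two hypotheses of the lemma.

Since $ZV(1/T_k)=\|\Phi\|_{\bar T_k}/T_k^2$, the result is
\begin{equation}\label{eq:second}
\frac1Z\int_Lf_J\sum_{i\in J}d_i^2\,d\mu\lesssim\frac1{\Gamma Z}\int_Lf_J\frac{D_J}N\,d\mu+\theta\sum_{k=0}^{k_0}\min(1,T_k)\frac{\|f_J\|_{\bar T_k}}{\|\Phi\|_{\bar T_k}} .
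\end{equation}
Note that $D_J/N\le1$ and $\E_L[D_J/N]\le\theta$. For $J=I$ we therefore get
\begin{equation}\label{eq:I}
\E_L\sum_{i\in I}d_i^2\lesssim\Lambda\theta .
\end{equation}

\noindent\emph{Step 5: comparison with $O$.}
Since $\Phi>0$ almost everywhere, we can define
\[
Y=\log(e^\gamma f_B/\Phi)\ge\gamma+D_A-D_B,\qquad \Psi=e^Y-1-Y\ge0,\qquad H=\E_L\Psi<\infty .
\]
From $(1-d)e^d\ge1-d^2$ on $[0,1]$ we get $\phi_O\ge f_B(1-\sum_Bd_j^2)$. Hence
\begin{equation}\label{eq:rho}
\rho\ge\E_L[1+Y]+H-\E_L\Big[e^Y\sum_{j\in B}d_j^2\Big].
\end{equation}

We have $e^Y\le2+2\Psi$. For $1\le T'\le T$ we also have $dt\lesssim T'^2\,d\mu$ on $[-T',T']$, and so
\[
e^\gamma\|f_B\|_{T'}/\|\Phi\|_{T'}\le2+CH/w(T').
\]
By \eqref{eq:w}, $\theta\min(1,T_k)/w(\bar T_k)\lesssim2^{-k}/\Gamma$. Multiplying \eqref{eq:second} for $J=B$ by $e^\gamma$ therefore gives
\[
\E_L\Big[e^Y\sum_{j\in B}d_j^2\Big]\le C\Lambda\theta+CH/\Gamma .
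\]
Now fix $\Gamma$ so large that the last term is at most $H$. It is then absorbed in \eqref{eq:rho}. Since $1+\gamma\le C\Lambda$ by \eqref{eq:gamma} and $\nu(L^c)\lesssim\theta$ by \eqref{eq:w}, we obtain
\begin{equation}\label{eq:lin}
\rho\ge1+\sum_{i\in A}(b_i+x_i)-\sum_{j\in B}v_j-C\Lambda\theta .
\end{equation}

For $i\in A\setminus I$ we have $b_i+x_i\ge\theta\ge y_i$. For $i\in I$ we have $b_i+x_i\ge y_i-\zeta-(l_i-x_i)$, where
\[
l_i-x_i=\frac1Z\int_L\phi_{S-i}d_i^2\,d\mu+\frac1Z\int_{L^c}\phi_{S-i}d_i\,d\mu .
\]
Sum over $i\in I$. Since $\phi_{S-i}\le2\Phi$ on $L$, the first terms total $O(\Lambda\theta)$ by \eqref{eq:I}. The second terms total $O(\Lambda w(T))=O(\Lambda\theta)$ by \eqref{eq:light} and Lemma~\ref{lem:remove}. Finally, \eqref{eq:exchange} and \eqref{eq:lin} give
\[
\rho\ge1-N\zeta+(K-C\Lambda)\theta\ge1-N\zeta.\qedhere
\]
\end{proof}

From now on in this section, let $K=\lceil C_0\log(2s)\rceil$. We record two consequences and a contrast.
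\begin{itemize}
\item For rational finite-alphabet features and $\eps\le1$, run the search of Section~\ref{sec:opt} with $\zeta=\eps/(2(s+K))$. It returns a $K$-extension with $R(S)\le(1+\eps)R(O)$ for all feasible $O$, in time polynomial in the input size and $1/\eps$. The number of spare features does not depend on $\eps$.
\item Under plain sparsity, a local optimum $S$ of size exactly $s>K$ is a $K$-extension for the budget $s-K$. By submodularity, every $s$-set has a subset of size $s-K$ that retains a fraction $1-K/s$ of $1-2R$. Hence
\[
1-2R(S)\ge\Big(1-O\Big(\frac{\log s}s\Big)\Big)\max_{|O|\le s}\big(1-2R(O)\big).
\]
\item Classification error has no such property. With equal priors, consider copies of a bit that equals the label with probability $2/3$. Two copies have the same Bayes error as one. So one copy together with any number of uninformative features is a local optimum with error $1/3$, whereas $s$ copies have error $e^{-\Omega(s)}$.
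\end{itemize}

\subsection{Learning from PU Data with Outliers}

\begin{theorem}\label{thm:pu}
Let $P,Q$ be unknown product laws on $[q]^p$, let $\pi\le1/2$ be unknown, and let $\eps,\delta\in(0,1/2)$. The unlabeled set consists of $n$ independent draws from $\mathcal D$. The labeled set consists of $n_+$ independent draws from $P$ and $\eta n_+$ points inserted by an adversary who sees all the data, where $\eta\le1/4$ is known. Suppose that
\[
\min(n_+,n)\ge C(qs)^4\eps^{-8}\log(pq/\delta).
\]
The algorithm of Section~\ref{sec:opt} runs in polynomial time and returns an additive scorer $f$ whose features lie in a $K$-extension. With probability at least $1-\delta$,
\[
\AUC(f)\ge\max_{O\ \mathrm{feasible}}\big(1-R(O)\big)-C\Big(\eps+\sqrt{\eta\log(1/\eta)}\Big).
\]
\end{theorem}
\begin{proof}
Recall that $N=s+K\lesssim s$. With probability at least $1-\delta$, two events hold. First, by Hoeffding's inequality, the frequency of every cell and pair of cells is within $\xi/8$ of its mean, among both the genuine positives and the unlabeled points. Second, every additive scorer on at most $N$ features has uncontaminated empirical $\BAUC$ within $\eps$ of its true value. Indeed, its level sets are $qN$-sparse halfspaces in $\R^{pq}$, which have VC dimension $O(qN\log(pq))$, and we apply the VC inequality to each sample in turn. We work on these events.

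Let $\pi'$ be the grid point nearest to $\pi$. The program is feasible with $\xi/2$. To see this, let $\omega$ indicate the genuine points, and take $z_{ab}=\omega_a\omega_b$ and $\hat Q=Q$. The left side of \eqref{eq:sdp2} is then the genuine empirical covariance. Its diagonal blocks are dominated by $\operatorname{diag}(\hat P)$, and its other entries are at most $3\xi/8$ in absolute value.

Now take any solution, and any set $J$ of at most $N$ features. Sums over $e$ run over the cells of $J$, and $0/0=0$.

\medskip\noindent\emph{The positive law.}
Let $v_e=(\hat P_e-P_e)/(\hat P_e+P_e)$ on the cells of $J$, and $v_e=0$ elsewhere. Put
\[
\chi=\langle v,\hat P-P\rangle=\sum_ev_e^2(\hat P_e+P_e),\qquad g_a=\langle v,x_a\rangle .
\]
Let $\bar g$ and $\sigma^2$ be the mean and variance of $g$ on the genuine points. Since $\|v\|_1\le qN$, we have $|\bar g-\langle v,P\rangle|\le\eps^4$ and $\sigma^2\le\chi+2\eps^4$.

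If $\omega_a>0$, the distribution $z_{ab}/(n_+\omega_a)$ gives each $b$ mass at most $1/n_+$. By Chebyshev's inequality and $\eta\le1/4$, it puts mass at least $1/2$ on points with $|g_b-\bar g|\le2\sigma$. So \eqref{eq:sdp2} yields
\[
\frac1{4n_+}\sum_a\omega_a\big(|g_a-\bar g|-2\sigma\big)_+^2\le\chi+\eps^4,\qquad\text{hence}\qquad \frac1{n_+}\sum_a\omega_a(g_a-\bar g)^2\lesssim\chi+\eps^4 .
\]
The weight on outliers equals the weight missing from genuine points, and is at most $\eta n_+$. Cauchy--Schwarz on these two parts gives $|\langle v,\hat P\rangle-\bar g|\lesssim\sqrt{\eta(\chi+\eps^4)}$. Therefore $\chi\le\eps^4+C\sqrt{\eta(\chi+\eps^4)}$, and so $\chi\lesssim\Delta$.

\medskip\noindent\emph{A bound for product laws.}
For product laws $F,G$ and any set $\mathcal C$ of cells,
\begin{equation}\label{eq:tv}
\TV(F_J,G_J)\le\sum_{e\in\mathcal C}|F_e-G_e|+2\Big(\sum_{e\notin\mathcal C}\big(\sqrt{F_e}-\sqrt{G_e}\big)^2\Big)^{1/2}.
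\end{equation}
To prove this, let $F'_i$ be the probability vector that equals $G_i$ on $\mathcal C$ and is proportional to $F_i$ off $\mathcal C$. If $F_i$ vanishes off $\mathcal C$, take $F'_i=G_i$. The first term bounds $\sum_i\TV(F_i,F'_i)$. By the triangle inequality, the second bounds $(\sum_e(\sqrt{F'_e}-\sqrt{G_e})^2)^{1/2}$. This in turn bounds $\TV(F'_J,G_J)$, since squared Hellinger distance is subadditive over products.

Taking $\mathcal C=\emptyset$ gives $\TV(\hat P_J,P_J)\lesssim\sqrt\Delta$.

\medskip\noindent\emph{The negative law.}
By \eqref{eq:sdp1} and $\pi'\le1/2$, we have $|\hat Q_e-Q_e|\le|\hat P_e-P_e|+3\xi$. Let
\[
\mathcal C=\{e:Q_e+\hat Q_e<(P_e+\hat P_e)/16\}.
\]
Off $\mathcal C$, use $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/(a+b)\}$, taking the first bound when $|\hat P_e-P_e|\le3\xi$. This gives $\sum_{e\notin\mathcal C}(\hat Q_e^{1/2}-Q_e^{1/2})^2\lesssim\Delta$.

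Define $h_J$ like $\hat h_J$, but from $(P,Q)$. On $\mathcal C$,
\[
(P_e+\hat P_e)^{1/2}\lesssim|P_e^{1/2}-Q_e^{1/2}|+|P_e^{1/2}-\hat P_e^{1/2}|,
\]
and the same holds with the two models exchanged. Thus $\sum_{e\in\mathcal C}(P_e+\hat P_e)\lesssim\min(h_J,\hat h_J)+\Delta$. Cauchy--Schwarz and \eqref{eq:tv} now give
\[
\TV(\hat Q_J,Q_J)\lesssim\sqrt{\Delta\big(1+\min(h_J,\hat h_J)\big)} .
\]
Consequently, if $\min(h_J,\hat h_J)\le\log(1/\Delta)+2$, then the AUC of any scorer on $J$ differs between the two models by at most $\alpha=C\sqrt{\Delta\log(1/\Delta)}$.

\medskip\noindent\emph{Selection and validation.}
A feature contributes at most $2$ to $h_J$, and $R(J)\le e^{-b_J}\le e^{-h_J}$. So deleting features until $h_J\le\log(1/\Delta)+2$ raises the risk by at most $\Delta$. The same holds for $\hat h$ and the risk $\hat R$ of the estimated model.

Prune an optimal feasible set $O$ in this way. This gives a feasible $O'$ with $\hat R(O')\le R(O)+\Delta+\alpha$. By Theorem~\ref{thm:main}, the selected set has estimated risk at most $\hat R(O')+\eps$. Hence the scorer recorded at $\pi'$ has true risk at most $R(O)+\eps+2\Delta+2\alpha$.

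The outliers change every empirical $\BAUC$ by at most $\eta$. By \eqref{eq:blind}, the final choice loses at most $4(\eps+\eta)$ more.
\end{proof}

\section{Lower Bounds}

\subsection{Logarithmically Many Spare Features Are Necessary}

\begin{theorem}\label{thm:lower}
For all large $s$ and all $0\le K\le c\log s$, there are class-conditionally independent features with the following property. Some set $S$ of size $s+K$ is made strictly worse by every swap, while some set $O$ of size $s$ has $R(O)\le R(S)-c(\log s)/s$.
\end{theorem}
\begin{proof}
Put $r=\lfloor\log_4s\rfloor-1$, $z=t^2+1/4$ and $\psi_k=1-\exp(-4^{-k}z)$.

For $a,b\ge0$, the function $\exp(-b-a\psi_k)$ is a profile. To realize it, reveal the label with probability $1-e^{-b/2}$. Otherwise reveal $M\sim\mathrm{Poisson}(a/2)$, drawn independently of the label, and a unit-variance Gaussian whose class means differ by $2^{-k}\sqrt{2M}$. Given $M$, the integral in the definition of the profile equals $\exp(-M4^{-k}z)$. Averaging over $M$ and squaring gives the claim.

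Let $F(z)=\exp(-\frac12\sum_{k=1}^r\psi_k)$, and let $\nu$ be the probability measure proportional to $F\,d\mu$. The function $F$ is decreasing, and telescoping gives $F(4z)\ge e^{-1/2}F(z)$. So the numbers $w_k=2^{-k}F(4^k)$ satisfy
\[
w_0\asymp1,\qquad 0.3\le w_{k+1}/w_k\le1/2 .
\]
Also $\int F\,d\mu\asymp1$, and under $\nu$ the variable $4^{-k}z$ has density $\asymp w_k$ on $[1,4]$. Since $0.3>1/4$, we have $w_k\gtrsim4^{-k}$ and
\[
\E_\nu\psi_k\lesssim4^{-k}+\sum_{0\le j<k}4^{j-k}w_j+\sum_{j\ge k}w_j\lesssim w_k .
\]

For $1\le k\le r$ put
\[
N_k=\lceil4^rw_k\rceil,\qquad a_k=1/(4N_k),\qquad \bar\psi_k=\psi_k-\E_\nu\psi_k .
\]
Then $a_kw_k\asymp4^{-r}$ and $2\sum_kN_k\le s$. Choose $\theta=C4^{-r}$ with $\theta\ge2a_k\E_\nu\psi_k$ for all $k$, and let $c_1>0$ be a small constant. The ground set is $S\cup O$, defined as follows.
\begin{itemize}
\item For each $k$, the set $S$ has $N_k$ features of profile $\exp(-\theta-2a_k\bar\psi_k)$. It is filled up to size $s+K$ with features of constant profile $e^{-\theta}$.
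\item For each $k$, the set $O$ has $2N_k$ new features of profile $\exp(-\theta-c_1a_k^2w_k-a_k\bar\psi_k)$. It is filled up to size $s$ with constant features from $S$.
\end{itemize}
These are profiles by the choice of $\theta$. Both $m_S$ and $m_O$ are multiples of $F$.

A swap that brings in a new feature of index $j$ multiplies the risk by $\exp(-c_1a_j^2w_j)\,\E_\nu e^G$. Here $G=2a_k\bar\psi_k-a_j\bar\psi_j$ or $G=-a_j\bar\psi_j$. In the variable $y=4^{-j}z$ we can write
\[
G=\pm a_je^{-y}+\beta_1+\beta_2e^{-\lambda y},\qquad\lambda\in(0,1/4]\cup[4,\infty).
\]
Therefore
\[
G(y+2)-(1+e^{-\lambda})G(y+1)+e^{-\lambda}G(y)=\pm a_je^{-y}(e^{-1}-1)(e^{-1}-e^{-\lambda}).
\]
Squaring and integrating over $[1,2]$ gives $\int_1^4G^2dy\gtrsim a_j^2$, and so $\E_\nu G^2\gtrsim a_j^2w_j$. Since $\E_\nu G=0$ and $|G|\le1$, we have $\log\E_\nu e^G\gtrsim a_j^2w_j$. For small $c_1$, every swap thus strictly increases the risk.

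On the other hand, for $K\le c\log s$ with $c$ small,
\[
\log\frac{R(S)}{R(O)}=\frac{c_1}2\sum_{k=1}^ra_kw_k-K\theta\gtrsim r4^{-r}\gtrsim\frac{\log s}s .
\]
Finally $R(S)\ge\frac12e^{-(s+K)\theta}\int F\,d\mu\gtrsim1$, which gives the additive gap.
\end{proof}

\subsection{Comparison with Error Minimization}

Let $\mathrm{ERR}(S)=(1-\TV(P_S,Q_S))/2$ be the Bayes error for equal priors.

\begin{theorem}\label{thm:hard}
Consider class-conditionally independent features given by rational probability vectors. Unless $\mathrm P=\mathrm{NP}$, neither of the following can be found in time polynomial in the input size and $1/\eps$:
\begin{enumerate}
\item[(a)] a set $S$ with $|S|\le s$ and $R(S)\le\min_{|O|\le s}R(O)+\eps$;
\item[(b)] a set $S$ with $|S|\le s+s^{0.99}$ and $\mathrm{ERR}(S)\le\min_{|O|\le s}\mathrm{ERR}(O)+\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $r$ be large, put $\kappa=1/(4(r+1))$, and cut $[0,1)$ into $r$ equal intervals. For $a\in\{0,1\}^r$, let $F_a$ equal $2\kappa(r+1-j)+\kappa a_j$ on the first half of interval $j$, and $2\kappa(r+1-j)-\kappa a_j$ on its second half. Then $F_a$ is nonincreasing with values in $[0,1/2]$, and
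\[
\int F_a=\tfrac14,\qquad \int F_aF_{a'}=c_r+\lambda\langle a,a'\rangle,\qquad\lambda=\kappa^2/r\asymp r^{-3},
\]
where $c_r$ depends only on $r$.

Given vectors $a_i,a_i'$, let $X_i\in[-1,1]$ have $\Pr(X_i>x)=F_{a_i}(x)$ and $\Pr(X_i<-x)=F_{a'_i}(x)$ for $0\le x<1$. It has finite support, $\E X_i=0$ and $\E|X_i|=1/2$. Feature $i$ is blank with probability $1-\gamma$ in both classes. Otherwise it is \emph{active}. It then has the law of $X_i$ under $Q_i$, and likelihood ratio $1+\alpha X_i$.

Set $\alpha=r^{-6}$, $\beta=r^{-12}$, $\gamma=\beta/s$ and $\eps=r^{-36}$. One active feature has total variation distance $\alpha/4$. Two active features have distance $\frac\alpha2\E|X_i+X_j|+O(\alpha^2)$. Moreover,
\[
\tfrac12\E\big(|X_i|+|X_j|-|X_i+X_j|\big)=\int\big(F_{a_i}F_{a'_j}+F_{a'_i}F_{a_j}\big).
\]
For a set of $k\le2s$ features, inclusion--exclusion over the active set therefore gives
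\begin{equation}\label{eq:expand}
\TV=\frac{\alpha\gamma k}4-\alpha\gamma^2\sum_{i\ne j}\big(c_r+\lambda\langle a_i,a'_j\rangle\big)+O(\alpha^2\beta^2+\beta^3),
\end{equation}
where the sum is over ordered pairs. The error term is $O(\eps)$. By monotonicity, we may assume below that the returned set has at least $s$ features.

(a) Deciding whether a cubic graph has an independent set of size $s$ is NP-hard \cite{gj}. Let the graph have $r\ge s$ edges. Create one feature per vertex, with $a_i=a_i'$ its incidence vector.

We have $1-2R(S)=\TV(P_S\otimes Q_S,Q_S\otimes P_S)$. This is the distance for $2s$ features: those of $S$, and their copies with the classes exchanged. Exchanging the classes preserves the distance of one active feature. On a pair it acts as $X_i\mapsto-X_i$, up to $O(\alpha^2)$. Since $X_i$ is symmetric, \eqref{eq:expand} applies and gives
\[
1-2R(S)=\text{constant}-8\alpha\gamma^2\lambda\,e(S)+O(\eps),
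\]
where $e(S)$ counts the edges inside $S$. As $\alpha\gamma^2\lambda\gtrsim r^{-35}$, the returned set is independent whenever an independent $s$-set exists.

(b) Let a graph on $r$ vertices have independence number $\iota$, and let $W$ be its adjacency matrix plus the identity. The Motzkin--Straus theorem \cite{ms} states that the minimum of $x^\top Wx$ over the simplex is $1/\iota$.

Put $s=\eps^{-100}$. For each vertex create $2s$ features, with $a_i$ its unit vector and $a'_i=Wa_i$. Suppose that $s\le|S|\le s+s^{0.99}$, and let $x$ be the vector of vertex proportions in $S$. Then \eqref{eq:expand} reads
\[
\TV(P_S,Q_S)=\alpha\beta/4-\alpha\beta^2\big(c_r+\lambda x^\top Wx\big)+O(\eps).
\]
Some $s$-set has $x^\top Wx\le1/\iota+O(r/s)$. Since $\alpha\beta^2\lambda\asymp r^{-33}$, the returned set satisfies $1/\iota\le x^\top Wx\le1/\iota+O(r^{-3})$. This determines $\iota$, which is NP-hard to compute.
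\end{proof}

\section{Conclusion}

For class-conditionally independent features, $\Theta(\log s)$ spare features are sufficient, and in the worst case necessary, for every swap-local optimum to match the best feasible subset in AUC. For finite alphabets and a prior at most $1/2$, this yields a polynomial-time method for outlier removal and feature selection from PU data. We have not optimized the constant $C_0$. We also do not claim that the sample size or the dependence on $\eta$ in Theorem~\ref{thm:pu} is optimal. It remains open whether exact matching with $O(\log s)$ spare features, rather than matching within a factor $1+\eps$, can be achieved in polynomial time.

\begin{thebibliography}{99}\small
\bibitem{as} K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. \emph{ICML}, 2020.
\bibitem{bdls} S. Balakrishnan, S. Du, J. Li, and A. Singh. Computationally efficient robust sparse estimation in high dimensions. \emph{COLT}, 2017.
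\bibitem{bac} H. Barrett, C. Abbey, and E. Clarkson. Objective assessment of image quality. III. ROC metrics, ideal observers, and likelihood-generating functions. \emph{J. Opt. Soc. Am. A}, 1998.
\bibitem{brualdi} R. Brualdi. Comments on bases in dependence structures. \emph{Bull. Austral. Math. Soc.}, 1969.
\bibitem{ccpv} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 2011.
\bibitem{chen} L. Chen, H. Esfandiari, G. Fu, V. Mirrokni, and Q. Yu. Feature cross search via submodular optimization. arXiv:2107.02139, 2021.
\bibitem{cover} T. Cover. The best two independent measurements are not the two best. \emph{IEEE Trans. Syst. Man Cybern.}, 1974.
\bibitem{cvc} T. Cover and J. Van Campenhout. On the possible orderings in the measurement selection problem. \emph{IEEE Trans. Syst. Man Cybern.}, 1977.
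\bibitem{dkklms} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem{elashoff} J. Elashoff, R. Elashoff, and G. Goldman. On the choice of variables in classification problems with dichotomous variables. \emph{Biometrika}, 1967.
\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 1998.
\bibitem{fw} Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J. Comput.}, 2014.
\bibitem{gj} M. Garey and D. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{jtk} P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NIPS}, 2014.
\bibitem{kg} A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. \emph{UAI}, 2005.
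\bibitem{madan} V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. \emph{COLT}, 2019.
\bibitem{menon} A. Menon, B. van Rooyen, C. S. Ong, and R. Williamson. Learning from corrupted binary labels via class-probability estimation. \emph{ICML}, 2015.
\bibitem{ms} T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 1965.
\bibitem{nwf} G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.}, 1978.
\bibitem{petrov} V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{ren} K. Ren, H. Yang, Y. Zhao, M. Xue, H. Miao, S. Huang, and J. Liu. A robust AUC maximization framework with simultaneous outlier detection and feature selection for positive-unlabeled classification. arXiv:1803.06604, 2018.
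\bibitem{toussaint} G. Toussaint. Note on optimal selection of independent binary-valued features for pattern recognition. \emph{IEEE Trans. Inform. Theory}, 1971.
\end{thebibliography}

\end{document}
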